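# Diversity at Limited Capacity: When the Model Is Too Small, Reverse the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Verine et al. (2025) propose to train language models for coverage (Recall) and to recover quality (Precision) by lowering the temperature. We determine when this works for a softmax model with $V$ tokens, $K$ valid tokens per context, and Gaussian token embeddings of dimension $d$. The answer reverses at $d=2K\log(V/K)$. Above this threshold the proposal is right: under weight decay, their *c-Div* loss with parameter $\alpha$ raises the hallucination rate of likelihood training to the power $\alpha$, at equal diversity. Below it, even at 99% of the threshold, training with any $\alpha>1$ makes the Precision–Recall curve collapse to zero at every temperature. Likelihood training is always suboptimal there. On flat targets it collapses too, as does every token weighting that favors unlikely tokens. In contrast, every $\alpha<1$ attains the best curve the architecture allows. These losses are nonconvex, yet on flat targets every local minimizer becomes optimal once the temperature is slightly lowered.

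## 1 Introduction

A language model can fail by producing text that its target never produces, or by omitting text that its target does produce. The Precision–Recall (PR) curve of Sajjadi et al. (2018) measures both failures.

Verine et al. (2025) observed that temperature moves a model toward Precision more easily than toward Recall. They therefore proposed to obtain Recall during training, by giving more weight to tokens that the model finds unlikely. One of their losses, *c-Div*, has a parameter $\alpha$. The value $\alpha=1$ gives the negative log-likelihood (NLL), values $\alpha>1$ aim at Recall, and $\alpha=1/2$ gives the Precision-oriented *GOLD* loss of Pang and He (2021).

Their experiments support this proposal, but it has no proof. For an unconstrained model, the minimizer of *c-Div* is just the target at temperature $\alpha$, so loss and temperature are interchangeable. Any difference between the two must come from the limits of the model. This raises two questions.

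**Question 1.** *Which PR-curves can a model of a given size reach, and can temperature make up for the choice of loss?*

**Question 2.** *Which loss reaches the best curve, and is local optimization enough to find it?*

We answer both for a softmax layer with random embeddings. The answers depend on the capacity ratio $r=d/(2K\log(V/K))$.

- **The best curve.** Theorem 4.1 bounds the PR-curve of every model with $r<1$, under every order-preserving decoder.
- **Collapse of Recall-oriented training.** Theorem 5.2 shows that for $r<1$ the curve vanishes when $\alpha>1$ and is strictly suboptimal when $\alpha=1$. No such decoder repairs it.
- **Optimality of Precision-oriented training.** Theorem 5.3 shows that every $\alpha<1$ attains the bound. On flat targets, Theorem 5.4 extends this to every local minimizer, with temperature as the only decoder.
- **Reversal above capacity.** Theorem 5.5 shows that for $r>1$ a larger $\alpha$ is strictly better, and gives the exact exponent.

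## 2 Background

### 2.1 Generative Models

The target $P$ is a distribution on sequences of $L$ tokens from a vocabulary of size $V$. A prefix $c$ of length less than $L$ is a *valid context* if $P(c)>0$.

Fix a continuous nonincreasing profile $f:[0,1]\to(0,\infty)$ with integral $1$, and put
$$F(\rho)=\int_0^\rho f,\qquad p_i=F(i/K)-F((i-1)/K).$$
In each valid context, $P(\cdot\mid c)$ assigns the probabilities $p_1\ge\dots\ge p_K$ to $K$ distinct *valid tokens*. These tokens may depend on $c$ in any way. The target is *flat* if $f\equiv1$, as in the artificial case of Verine et al. (2025).

The embedding matrix $W\in\mathbb R^{V\times d}$ has rows $W_y$ and i.i.d. standard Gaussian entries. It is drawn independently of $P$ and then frozen. A model has conditionals
$$Q(\cdot\mid c)=\operatorname{softmax}(Wh_c),\qquad h_c\in\mathbb R^d .$$
The vectors $h_c$ are free, so the output layer is the only bottleneck. We also allow conditionals in the closure $\mathcal M$ of this family.

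**Notations.** We keep $L$, $f$ and $\alpha$ fixed, and let
$$K\to\infty,\qquad \Lambda=\log(V/K)\to\infty,\qquad k=\frac d{2\Lambda},\qquad \frac kK\to r\in(0,\infty).$$
All results hold on one event whose probability tends to $1$. Terms $o(1)$ are uniform over contexts, models and decoders.

### 2.2 Temperature and Sampling

The model $Q^t$ has conditionals proportional to $Q(\cdot\mid c)^{1/t}$. More generally, $\widetilde Q$ is a *decoding* of $Q$ if
$$Q(y\mid c)\ge Q(y'\mid c)\ \Longrightarrow\ \widetilde Q(y\mid c)\ge\widetilde Q(y'\mid c).$$
This includes temperature, top-$k$, top-$p$ and min-$p$ sampling, with tied tokens treated alike. Their parameters may be tuned separately in each context, with full knowledge of $P$.

### 2.3 Precision and Recall

The PR-curve consists of the points
$$\operatorname{Prec}_\lambda(Q)=\sum_x\min\{\lambda P(x),Q(x)\},\qquad \operatorname{Rec}_\lambda(Q)=\operatorname{Prec}_\lambda(Q)/\lambda,\qquad\lambda>0.$$
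The *hallucination rate* is $1-Q(\operatorname{Supp}P)$.

### 2.4 Reweighted Losses

A reweighted NLL multiplies the term of each token by $w(q)\ge0$, where $q$ is the token's current probability, detached from the gradient. Fix a valid context, write $Q_i$ for the probability of its $i$-th valid token, and set
$$\nu_i=\frac{p_i\,w(Q_i)}{\sum_jp_j\,w(Q_j)},$$
with $\nu=0$ on invalid tokens. The gradient in $h_c$ is a positive multiple of $W^\top(Q-\nu)$. A model with finite $h_c$ is *stationary* if, in every valid context, $\nu$ is defined and $W^\top(\nu-Q)=0$.

The *c-Div* loss uses $w(q)=q^{1-\alpha}$ with $\alpha>0$. Its gradient is that of
$$\mathcal L_\alpha(Q)=\sum_{c\ \text{valid}}P(c)\,\ell_\alpha(Q(\cdot\mid c)),\qquad \ell_\alpha(Q)=\sum_{i=1}^Kp_i\,\frac{Q_i^{1-\alpha}-1}{\alpha-1},$$
where $\ell_1$ is the NLL. For $\alpha\ge1$ this loss is convex in the $h_c$, so its stationary points are its minimizers.

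## 3 Related Works

The limits of a low-dimensional softmax were identified by Yang et al. (2018). Finlayson et al. (2024) used the NLL equation $W^\top(P-Q)=0$ to design a sampler. The threshold $2K\log(V/K)$ for representing a $K$-sparse distribution is that of Donoho and Tanner (2009). Zucchet et al. (2026) show that this order of dimension suffices for a language model with random output weights. We study what different losses learn on each side of the threshold.

For linear associative memories, Giorlandino et al. (2026) predicted a sharp storage threshold, and Barnfield et al. (2026) proved it. Lee et al. (2026) attain the optimal fraction of facts in an overloaded memory by selecting which facts to write. Theorem 4.1(i) is the counterpart of that optimal fraction for PR-curves. Our main results concern training: which losses make such a selection by themselves, and at which of their local minima.

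The closest negative result is due to Guo and Li (2026). They show that a space-optimal membership tester under binary log-loss gives some non-facts the same score as facts. Abrupt failure under overload is classical for Hopfield networks (Amit et al., 1985), and Ye et al. (2026) find that pruning data improves factual memory. Theorem 5.2 concerns all stationary points of a family of generative losses, and the whole PR-curve.

It is known that $\alpha$ moves a divergence between mode-seeking and mass-covering behavior (Minka, 2005). For $\alpha<1$, *c-Div* is the generalized cross-entropy of Zhang and Sabuncu (2018), which Gushchin et al. (2026) use to exclude invalid combinations in factorized models. We find that below capacity the dependence on $\alpha$ is discontinuous, with the jump at NLL.

## 4 Temperature and PR-Curves

Fix a valid context, let $S$ be its set of valid tokens, and let $h\ne0$. Define the *height* of a token and the *scale* of the model by
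$$a_y=\frac{\langle W_y,h\rangle}{\|h\|\sqrt{2\Lambda}},\qquad \sigma=\frac{\|h\|}{\sqrt{2\Lambda}}.$$
The logit of $y$ is $2\Lambda\sigma a_y$. Temperature changes the scale and leaves the heights unchanged.

Two facts constrain the heights. First, a token needs height about $1$ to be among the $O(K)$ highest-ranked tokens. Second, the valid tokens share a budget: $\sum_{i\in S}a_i^2\le(r+o(1))K$. So at most a fraction $r$ of them can be placed where a decoder can reach them.

Write $\operatorname{kl}$ for the binary relative entropy.

**Theorem 4.1 (Best possible PR-curve).** *Let $r<1$. Every decoding $\widetilde Q$ of every model satisfies the following.*

*(i) For each fixed $\lambda>0$,*
$$\operatorname{Prec}_\lambda(\widetilde Q)\le\min\{1,\lambda F(r)^L\}+o(1).$$

*(ii) For $\lambda=(K/V)^{uL}$ with fixed $0<u<1-F(r)$,*
$$\operatorname{Rec}_\lambda(\widetilde Q)\le\exp\big(-L\operatorname{kl}(u\,\|\,1-F(r))\big)+o(1).$$

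The proof is in Appendix A. Part (ii) describes the extreme Recall end of the curve, where a sequence counts as covered even if the model greatly underweights it.

## 5 Training Models for Diverse Output

All proofs for this section are in Appendix B.

### 5.1 What a Reweighted Loss Learns

One identity describes how any reweighted loss spends the budget. At a stationary point, the heights of the valid tokens are proportional to the residuals.

**Lemma 5.1 (Heights follow residuals).** *Let $r<1$, let $\nu$ be any distribution on $S$, and let $Q=\operatorname{softmax}(Wh)$. Suppose that $v=\nu-Q$ satisfies $W^\top v=0$. Then $\sigma\ge r/3$ for large $V$, and*
$$\sum_{i\in S}v_ia_i\ge(1-o(1))\sqrt k\,\|v\|,\qquad \Big\|a_S-\sqrt k\,\frac{v_S}{\|v\|}\Big\|^2=o(K).$$

### 5.2 From NLL to Recall-Oriented Losses

A Recall-oriented loss makes the residual largest on the lowest tokens. By Lemma 5.1, this forces all heights to be nearly equal. Every valid token then sits near height $\sqrt r<1$, behind a much larger number of invalid tokens.

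To describe NLL on skewed targets, define
$$G(\rho)=\int_0^1\min\{1,f(z)/f(\rho)\}^2\,dz,\qquad \rho_1=\sup\{\rho\in[0,1]:G(\rho)\le r\},$$
with $\sup\emptyset=0$. The function $G$ is continuous, $G(1)=1$, and $G(\rho)>\rho$ for $\rho<1$. Hence $\rho_1<r$ whenever $r<1$.

**Theorem 5.2 (Collapse below capacity).** *Let $r<1$, let $Q$ be stationary, and let $\widetilde Q$ be any decoding of $Q$.*

*(i) Suppose that the loss is c-Div with $\alpha>1$, or that the target is flat and $w$ is any nonincreasing weight. Then the hallucination rate of $Q$ tends to $1$, and*
$$\operatorname{Prec}_\lambda(\widetilde Q)\to0\quad\text{and}\quad\operatorname{Rec}_\lambda(\widetilde Q)\to0\qquad\text{for every fixed }\lambda>0.$$
*Moreover, $\operatorname{Rec}_\lambda(\widetilde Q)\to0$ for $\lambda=(K/V)^{uL}$ with fixed $0<u<1-r$.*

*(ii) For NLL, every profile $f$ and every fixed $\lambda>0$,*
$$\operatorname{Prec}_\lambda(\widetilde Q)\le\min\{1,\lambda F(\rho_1)^L\}+o(1).$$

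In the flat case, $w$ may depend on $V$ and on the context. This case includes NLL, focal weights, and the token-level version of the *TruncR* loss of Verine et al. (2025). For *c-Div* with $\alpha\ge1$, stationary points exist whenever $r<1$.

As an example of (ii), a Zipf–Mandelbrot profile $f(z)\propto1/(z+z_0)$ has $G(\rho)\ge2\rho-\rho^2$. Then $\rho_1\le1-\sqrt{1-r}$, so for small $r$ NLL retains at most about half of the tokens that the model could retain.

### 5.3 From NLL to *GOLD*

When $\alpha<1$, abandoning a token has a bounded cost. The loss then spends the budget on the most frequent tokens.

**Theorem 5.3 (Every $\alpha<1$ is optimal).** *Let $r<1$ and $0<\alpha<1$, and let $Q$ minimize $\mathcal L_\alpha$ over models with conditionals in $\mathcal M$. Put $c_0=\frac12(f(1)/f(0))^{1/\alpha}$. Let $\widetilde Q$ be the decoding that drops tokens of probability below $c_0/K$, applies temperature $1/\alpha$, and mixes in the uniform distribution with weight $1/\Lambda$. Then the hallucination rate of $\widetilde Q$ tends to $0$, and:*

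*(i) for every fixed $\lambda>0$, $\ \operatorname{Prec}_\lambda(\widetilde Q)\to\min\{1,\lambda F(r)^L\}$;*

*(ii) for $\lambda=(K/V)^{uL}$ with fixed $u\in(0,1)$,*
$$\operatorname{Rec}_\lambda(\widetilde Q)\ge\Pr\big[\operatorname{Bin}(L,1-F(r))<uL\big]-o(1).$$

Thus one model with one decoder attains Theorem 4.1(i) at every slope. It also attains the exponential rate in $L$ of Theorem 4.1(ii). The optimal recipe is to train for Precision and then raise the temperature.

This recipe can win even at the extreme Recall end of the curve. If the target is not flat, then $F(r)>r$. For $1-F(r)<u<1-r$, the bound in (ii) approaches $1$ as $L$ grows, while every decoding of a model trained with $\alpha>1$ has Recall tending to $0$.

Since $\mathcal L_\alpha$ is nonconvex for $\alpha<1$, a statement about global minimizers may say little about training. The next theorem covers all local minimizers, including those on the boundary of $\mathcal M$.

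**Theorem 5.4 (Every local minimizer fills the capacity).** *Let $r<1$ and $0<\alpha<1$, and fix $t\in[1/2,1)$. Let $Q$ be any local minimizer of $\mathcal L_\alpha$ over models with conditionals in $\mathcal M$.*

*Then the hallucination rate of $Q^t$ tends to $0$. In every valid context, $Q^t$ gives probability $\Omega(1/K)$ to each of $(r-o(1))K$ valid tokens, which is the largest possible number. If the target is flat, then*
$$\operatorname{Prec}_\lambda(Q^t)\to\min\{1,\lambda r^L\}\qquad\text{for every fixed }\lambda>0.$$

For instance, take a flat target with $L=1$ and $r=0.99$. Every local minimizer of *GOLD*, sampled at temperature $0.9$, asymptotically reaches Precision $1$ at Recall $0.99$. The NLL minimizer has a vanishing PR-curve at every temperature.

### 5.4 From Small Models to Large Ones

When $r>1$, the model can represent the target exactly in the limit of infinite norm. Weight decay then determines the hallucination rate, and the order of the losses reverses.

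**Theorem 5.5 (Recall-oriented training wins above capacity).** *Let $r>1$. Fix a large $V$, a matrix $W$ in the event of Section 2.1, and $\alpha,s>0$. Let $Q_\omega$ minimize $\mathcal L_\alpha+\frac\omega2\sum_c\|h_c\|^2$, and sample it at temperature $t=s/\alpha$. As $\omega\to0$,*
$$Q_\omega^t\to P^s\qquad\text{and}\qquad 1-Q_\omega^t(\operatorname{Supp}P)=\omega^{\alpha/s+o(1)}.$$

All values of $\alpha$ lead to the same limit $P^s$, and hence to the same limiting Recall. The hallucination rate is $\omega^{1/s+o(1)}$ for NLL, and *c-Div* raises it to the power $\alpha$. The reason is that the loss flattens only the valid tokens, whereas temperature also shrinks their margin over the invalid ones. This is the ordering that Verine et al. (2025) observed on their multiplication task.

## 6 Conclusion

Training for Recall and then cooling improves on NLL when the output layer can hold every valid token. When it cannot, the same method loses the entire PR-curve, and training for Precision is optimal. In both regimes the loss has an effect that temperature cannot reproduce.

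The results are asymptotic, and concern population losses with frozen Gaussian embeddings. The proofs use $W$ only through the four properties in Lemma A.1. Learned embeddings can exploit structure in the language and may violate them. Whether trained transformers show the same reversal remains an empirical question.

## A Proof of Results in Section 4

Throughout the appendices, $V$ is large and $\varepsilon=\Lambda^{-1/4}+K^{-1/4}$. In a fixed valid context we label the valid tokens $S=\{1,\dots,K\}$, so that token $i$ has target probability $p_i\in[f(1)/K,f(0)/K]$. We write $W_S$ for the corresponding $K\times d$ submatrix. Unmarked norms are Euclidean.

### A.1 Geometry of the Embeddings

Call $v\in\mathbb R^V$ *admissible* if its entries sum to zero and $v\le0$ outside $S$. Put
$$\eta=-\sum_{y\notin S}v_y=\sum_{i\in S}v_i\le\sqrt K\,\|v\|.\tag{1}$$
If $\eta>0$, let $\mu$ be the distribution $-v/\eta$ on the invalid tokens, and let $D=\sum_y\mu_y\log(V\mu_y)$.

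**Lemma A.1.** *With probability tending to $1$, the following hold in every valid context.*

*(a) $W_S$ has rank $K$, and $\|a_S\|\le(1+\varepsilon)\sqrt k$ for all $h\ne0$.*

*(b) $\|(W_SW_S^\top)^{-1}W_SW_y\|^2\le\varepsilon$ for all $y\notin S$.*

*(c) For all $h\neq0$ and $s\in[0,1-\varepsilon]$, at least $Ve^{-(s^2+\varepsilon)\Lambda}$ invalid tokens have height at least $s$.*

*(d) Every admissible $v$ with $W^\top v=0$ satisfies*
$$(1-\varepsilon)\sqrt k\,\|v\|\le\eta\,\min\{1,\sqrt{D/\Lambda}\},$$
*where the right side is $0$ if $\eta=0$.*

Part (d) is an entropy-sensitive form of the kernel inequality of Kashin (1977) and Garnaev and Gluskin (1984). Its exact leading constant is essential below.

*Proof.* We use Gaussian concentration and three published results.

1. The singular values of a $K\times d$ standard Gaussian matrix with $K\le d$ lie within $\sqrt K+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001).
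2. Among $V\ge d+1$ i.i.d. points in $\mathbb R^d$, every halfspace of probability $q$ contains at least $Vq-\sqrt{xVq}$ points, except with probability $4(2eV/(d+1))^{d+1}e^{-x/4}$. This is Vapnik's relative deviation bound (Anthony and Shawe-Taylor, 1993).
3. Let $\mathcal T$ be a subset of the unit sphere of $\mathbb R^V$, and let $g$ be standard Gaussian. If $\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle\le\sqrt d-1-x$ with $x>0$, then $\ker W^\top$ meets $\mathcal T$ with probability at most $e^{-x^2/2}$ (Gordon, 1988).

There are at most $K^L$ valid contexts, so a failure probability of $O(e^{-K/2})$ per context suffices.

*(a)* Apply the first result with $x=\sqrt K$. All singular values of $W_S$ lie in $(1\pm\varepsilon)\sqrt d$.

*(b)* Let $\Pi$ be the projection onto the row space of $W_S$. The vector in (b) has norm at most $\|\Pi W_y\|/((1-\varepsilon)\sqrt d)$. Except with probability $e^{-K/2}$, all $y\notin S$ satisfy $\|\Pi W_y\|\le\sqrt K+\sqrt{K+2\log V}$. Since $\log V\le\Lambda+K$, the squared norm is $O(1/\Lambda+1/K)$, which is at most $\varepsilon$.

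*(c)* The tokens of height at least $s$ are the rows of $W$ in a halfspace of probability $q=\Omega(\Lambda^{-1/2}e^{-s^2\Lambda})$. Apply the second result with $x=K\Lambda^3$. Its failure probability tends to $0$, since $(d+1)\log(2eV/(d+1))=O(K\Lambda^2)$.

Because $1-s^2\ge\varepsilon$, we have $Vq=\Omega(K\Lambda^{-1/2}e^{\varepsilon\Lambda})$, which exceeds $4x$. The halfspace therefore contains at least $Vq/2$ tokens. At least $Vq/4\ge Ve^{-(s^2+\varepsilon)\Lambda}$ of them are invalid.

*(d)* Let $\mathcal T$ be the set of admissible unit vectors with $\eta\min\{1,\sqrt{D/\Lambda}\}\le(1-\varepsilon)\sqrt k$. Put $\tau=\sqrt{2\Lambda}$ and $g'=-g$. For $v\in\mathcal T$,
$$\langle g,v\rangle\le\|g_S\|+\eta\langle g',\mu\rangle,$$
where the last term is absent if $\eta=0$.

If $D\ge\Lambda$, we use $\|\eta\mu\|\le1$ to get
$$\eta\langle g',\mu\rangle\le\eta\tau+\|(g'-\tau)_+\|,\qquad \mathbb E\|(g'-\tau)_+\|^2\le Ve^{-\tau^2/2}=K.$$

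If $D<\Lambda$, define
$$\xi=\log\Big(1+\sum_{j=1}^{\lfloor\tau\rfloor+1}\frac1V\sum_ye^{jg'_y-j^2/2}\Big)\ge0.$$
Jensen's inequality gives $\mathbb E\xi\le\log(\tau+2)$. For each $j$ in this sum, the variational formula for relative entropy gives $j\langle g',\mu\rangle\le D+j^2/2+\xi$. Taking $j=\lfloor\sqrt{2D}\rfloor+1$ yields
$$\langle g',\mu\rangle\le\tau\sqrt{D/\Lambda}+\tfrac12+\xi.$$

Now $\tau\sqrt k=\sqrt d$, and $\eta\le\sqrt K$ by (1). Combining the two cases,
$$\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle\le(1-\varepsilon)\sqrt d+\sqrt K\big(3+\log(\tau+2)\big)\le\sqrt d-1-\sqrt K.$$
The last step uses $\varepsilon\sqrt d=\Omega(\sqrt K\Lambda^{1/4})$. The third result and homogeneity prove (d). ∎

We work on this event from now on.

### A.2 Proof of Theorem 4.1

Every decoding of a conditional $Q\in\mathcal M$ is also a decoding of $\operatorname{softmax}(Wh)$ for some $h\neq0$. Indeed, any softmax close enough to $Q$ preserves all strict inequalities between the entries of $Q$. Fix such an $h$ in each valid context.

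Call a token *low* if $a_y<1-\varepsilon$, and *high* otherwise. Put $b_y=\max\{a_y,0\}^2$ for low tokens and $b_y=1$ for high tokens. By Lemma A.1(a),
$$\#\{\text{high valid tokens}\}\le\sum_{i\in S}b_i\le(r+o(1))K.\tag{2}$$
If $n$ tokens are at least as high as $y$, every decoding gives $y$ probability at most $1/n$. Hence Lemma A.1(c) gives
$$\widetilde Q_y\le\frac{e^{(b_y+\varepsilon)\Lambda}}V\le\frac1{K\Lambda}\qquad\text{for every low token }y.\tag{3}$$

*(i)* Suppose each valid context has at most $\rho K$ high valid tokens. The sequences consisting only of high tokens have $P$-mass at most $F(\rho)^L$. By (3), the valid sequences containing a low token have $\widetilde Q$-mass at most $L/\Lambda$. Therefore
$$\operatorname{Prec}_\lambda(\widetilde Q)\le\min\{1,\lambda F(\rho)^L\}+L/\Lambda.\tag{4}$$
By (2), we may take $\rho=r+o(1)$.

*(ii)* Draw $x\sim P$, and let $B_l$ be the value of $b$ at its $l$-th token. Except with probability $L/\Lambda$, every token of $x$ has $\widetilde Q(x_l\mid x_{<l})\le\Lambda P(x_l\mid x_{<l})$. Together with (3), this gives
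$$\frac{\widetilde Q(x)}{P(x)}\le\exp\Big(-\Lambda\Big(L-\sum_lB_l-o(1)\Big)\Big).$$
Since $\operatorname{Rec}_\lambda(\widetilde Q)=\mathbb E_P\min\{1,\widetilde Q(x)/(\lambda P(x))\}$, for $\lambda=e^{-uL\Lambda}$ and any fixed $\delta>0$ we get
$$\operatorname{Rec}_\lambda(\widetilde Q)\le\Pr\Big[\sum_lB_l>(1-u-\delta)L\Big]+o(1).\tag{5}$$

Each $B_l$ lies in $[0,1]$. By (2), its mean given $x_{<l}$ is at most $F(r)+o(1)$. For $\theta>0$, convexity gives
$$\mathbb E[e^{\theta B_l}\mid x_{<l}]\le1+(F(r)+o(1))(e^\theta-1).$$
For small $\delta$, the Chernoff bound shows that the probability in (5) is at most $\exp(-L\operatorname{kl}(u+\delta\,\|\,1-F(r)))+o(1)$. Let $\delta\to0$. ∎

## B Proof of Results in Section 5

### B.1 Proof of Lemma 5.1

The vector $v$ is admissible, with $\eta=1-Q(S)>0$. By (1) and Lemma A.1(d),
$$D/\Lambda\ge r-o(1).\tag{6}$$
In particular $h\neq0$, since $h=0$ would give $D=-\log(1-K/V)\to0$.

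Let $m=\sum_{y\notin S}\mu_ya_y$. The identity $\langle v,Wh\rangle=0$ reads
$$\sum_{i\in S}v_ia_i=\eta m.\tag{7}$$
Cauchy–Schwarz and Lemma A.1(a),(d) then give $m\le1+o(1)$.

We have $\mu_y=e^{2\Lambda\sigma a_y}/Z$, where $Z$ sums over invalid tokens. Thus $D=2\Lambda\sigma m+\log(V/Z)$. Put $s=\min\{\sigma,1-\varepsilon\}$. Lemma A.1(c) gives $Z\ge Ve^{(2\sigma s-s^2-\varepsilon)\Lambda}$, so
$$D/\Lambda\le2\sigma(m-s)+s^2+\varepsilon.$$
If $\sigma=s$ or $m<s$, this implies
$$D/\Lambda\le2sm-s^2+\varepsilon\le m^2+\varepsilon,\tag{8}$$
and (6) forces $m>0$. In the remaining case $m\ge1-\varepsilon$. In all cases,
$$m\ge(1-o(1))\min\{1,\sqrt{D/\Lambda}\}.$$

Combining this with (7) and Lemma A.1(d) proves the first inequality of the lemma. The second statement follows by expanding the square and using Lemma A.1(a). Finally, if $\sigma\le1-\varepsilon$, then (6) and (8) give $2\sigma m\ge r-o(1)$. So $\sigma\ge r/3$ in every case. ∎

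### B.2 Proof of Theorem 5.2

We first check the claim about existence. For every $h\ne0$, some valid token has height at most $\sqrt r+o(1)$, and some invalid token has height at least $1-\varepsilon$. The NLL of that valid token grows linearly in $\|h\|$. Hence $\ell_\alpha$ is coercive for $\alpha\ge1$ and has a finite minimizer.

Now let $Q$ be stationary. Lemma 5.1 and (1) give
$$\sum_{i\in S}v_ia_i\ge(\sqrt r-o(1))\,\eta.\tag{9}$$

*(i)* We show that the average valid height $\bar a$ is at least $\sqrt r-o(1)$.

Suppose first that the target is flat and $w$ is nonincreasing. Then $v_i=\nu_i-Q_i$ is a nonincreasing function of $a_i$. Chebyshev's sum inequality gives $\sum_Sv_ia_i\le\eta\bar a$, and (9) proves the claim.

Suppose next that $w(q)=q^{1-\alpha}$ with $\alpha>1$. Fix a small $\delta>0$, and assume that at least $\delta K$ valid tokens have height at most $\sqrt r-2\delta$. One of them has $\nu$-mass at most $1/(\delta K)$. Since $\nu_i\propto p_ie^{-2(\alpha-1)\Lambda\sigma a_i}$ and $\sigma\ge r/3$, all tokens of height at least $\sqrt r-\delta$ then have $\nu_i=o(1/K)$.

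Put $a'_i=a_i-\sqrt r+\delta/2$. Lemma A.1(a) gives $\sum_S|a'_i|=O(K)$, so
$$\sum_S\nu_ia'_i\le-\delta/2+o(1).$$
Tokens with $a'_i<0$ are low, so (3) gives $-\sum_SQ_ia'_i\le o(1)$. Thus $\sum_Sv_ia'_i<0$, which contradicts (9).

Hence fewer than $\delta K$ valid tokens have height at most $\sqrt r-2\delta$. By Cauchy–Schwarz, their contribution to $\bar a$ is $O(\sqrt\delta)$ in absolute value. Letting $\delta\to0$ proves the claim.

In both cases, Lemma A.1(a) now gives
$$\frac1K\sum_{i\in S}(a_i-\sqrt r)^2\le2r-2\sqrt r\,\bar a+o(1)=o(1).$$
The set $H$ of high valid tokens therefore has size $o(K)$, and (4) proves the collapse at fixed $\lambda$. Also $B_l\to r$ in probability, so (5) proves the statement for $u<1-r$.

For the hallucination rate, note that high tokens have weights no larger than low tokens, so $\nu(H)=O(|H|/K)$. Lemma A.1(d) gives $\|v\|=O(K^{-1/2})$. Hence
$$Q(S)\le\nu(H)+\sqrt{|H|}\,\|v\|+1/\Lambda=o(1).$$

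*(ii)* Here $\nu=p$. By (4), it suffices to show that the fraction of high valid tokens is at most $\rho_1+o(1)$. Suppose instead that it tends to some $\rho>\rho_1$ along a sequence of instances and contexts.

By (3), low valid tokens have $Kv_i=Kp_i-o(1)$. There are at least $(1-r-o(1))K$ of them, so $\kappa=\sqrt k/(K\|v\|)$ is bounded. By Lemma 5.1, $a_i=\kappa Kv_i+o(1)$ outside an exceptional set of $o(K)$ indices.

A nonexceptional high token satisfies $1-o(1)\le\kappa Kv_i\le\kappa Kp_i$. Some such token has index at least $(\rho-o(1))K$, so $\kappa\ge1/f(\rho)-o(1)$. A nonexceptional low token then has $a_i\ge Kp_i/f(\rho)-o(1)$. Thus all but $o(K)$ valid tokens satisfy
$$a_i\ge\min\{1,Kp_i/f(\rho)\}-o(1).$$
Lemma A.1(a) gives $G(\rho)\le r$, contradicting $\rho>\rho_1$. ∎

### B.3 Proof of Theorem 5.3

We begin with two lemmas. For $Q\in\mathcal M$, a vector $z$ in the range of $W$, and $s\in\mathbb R$, the *tilt* $Q_s\propto Qe^{sz}$ also lies in $\mathcal M$, by continuity.

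**Lemma B.1.** *If $J\subseteq S$ and $|J|<(1-\varepsilon)^2k$, then every distribution $\nu$ on $J$ belongs to $\mathcal M$.*

*Proof.* Let $Q$ minimize $-\sum_i\nu_i\log Q_i$ over the compact set $\mathcal M$. Differentiating along tilts shows that $v=\nu-Q$ satisfies $W^\top v=0$. Since $v\le0$ outside $J$, Lemma A.1(d) gives
$$(1-\varepsilon)\sqrt k\,\|v\|\le\eta\le\sum_{i\in J}v_i\le\sqrt{|J|}\,\|v\|.$$
Hence $v=0$. ∎

**Lemma B.2.** *Suppose that in every valid context $\widetilde Q(\cdot\mid c)$ is within $o(1)$ in total variation of $P(\cdot\mid c)$ conditioned on a set of mass $F(r)+o(1)$. Then the hallucination rate of $\widetilde Q$ tends to $0$, and $\operatorname{Prec}_\lambda(\widetilde Q)\to\min\{1,\lambda F(r)^L\}$ for fixed $\lambda$.*

*Proof.* Let $R$ be the sequence distribution with these restricted conditionals. Coupling token by token shows that $\widetilde Q$ is within $o(1)$ of $R$. On the support of $R$, we have $P(x)/R(x)=F(r)^L+o(1)$. Both claims hold for $R$, and both quantities are Lipschitz in total variation. ∎

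Put $\gamma=1-\alpha$. Minimizing $\ell_\alpha$ means maximizing
$$U(Q)=\sum_{i\in S}p_iQ_i^\gamma.$$
For $J\subseteq S$, write $M(J)=\sum_{i\in J}p_i^{1/\alpha}$. By Hölder's inequality, the maximum of $U$ over distributions on $J$ is $M(J)^\alpha$.

**The trained model.** Let $J$ consist of the first $\lceil(1-\varepsilon)^2k\rceil-1$ valid tokens. By Lemma B.1, the maximizer satisfies $U(Q)\ge M(J)^\alpha=\Theta(K^{-\gamma})$.

By (2) and (3), there is a set $H\subseteq S$ with $|H|\le|J|+o(K)$ and $Q(S\setminus H)\le1/\Lambda$. Let $\pi_i=p_i^{1/\alpha}/M(H)$ on $H$, and $\pi=0$ elsewhere. Hölder's inequality on $S\setminus H$ gives
$$U(Q)\le M(H)^\alpha\sum_y\pi_y^\alpha Q_y^\gamma+o(K^{-\gamma}).$$
The sum is at most $1$, and $M(H)\le(1+o(1))M(J)$. Comparing with the lower bound, the sum tends to $1$ and $M(H)=(1+o(1))M(J)$. Summing the inequality
$$\alpha\pi_y+\gamma Q_y-\pi_y^\alpha Q_y^\gamma\ge\min\{\alpha,\gamma\}\,(\sqrt{\pi_y}-\sqrt{Q_y})^2$$
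over $y$ then shows that $\|Q-\pi\|_1\to0$.

List the target probabilities in $H$ as $p'_1\ge p'_2\ge\cdots$, padded with zeros, so that $p'_i\le p_i$. Then
$$\sum_{i\le|J|}p_i^{1/\alpha-1}(p_i-p'_i)\le\sum_{i\le|J|}\big(p_i^{1/\alpha}-(p'_i)^{1/\alpha}\big)=o(K^{1-1/\alpha}).$$
Hence $H$ has target mass $F(r)+o(1)$.

**The decoder.** Let $T=\{y:Q_y\ge c_0/K\}$, so $|T|\le K/c_0$. Since $\pi\ge2c_0/K$ on $H$, we have $|H\setminus T|=o(K)$. Therefore
$$\sum_y\big|Q_y^\alpha\mathbf 1_T(y)-\pi_y^\alpha\big|\le|T|^\gamma\|Q-\pi\|_1^\alpha+|H\setminus T|^\gamma=o(K^\gamma).$$
On the other hand, $\sum_y\pi_y^\alpha=\Theta(K^\gamma)$, and $\pi^\alpha$ is proportional to $p$ on $H$. After normalization and mixing, $\widetilde Q$ is within $o(1)$ of the target conditioned on $H$. Lemma B.2 proves (i) and the claim about hallucinations.

For (ii), call a valid token *missed* if $\widetilde Q_i<p_i/2$. In each context, the missed tokens have target mass at most $1-F(r)+o(1)$. The number $N$ of missed tokens in $x\sim P$ is therefore stochastically dominated by $\operatorname{Bin}(L,1-F(r)+o(1))$.

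The uniform component ensures $\widetilde Q_i/p_i\ge e^{-\Lambda}/(\Lambda f(0))$ for every valid token. Thus $\widetilde Q(x)/P(x)\ge e^{-(N+o(1))\Lambda}$. This is at least $\lambda$ whenever the integer $N$ is less than $uL$. ∎

### B.4 Proof of Theorem 5.4

In each valid context, $Q$ is a local maximizer of $U$ on $\mathcal M$. We have $U(Q)>0$, because distributions with full support are dense in $\mathcal M$. Put $\nu_i=p_iQ_i^\gamma/U(Q)$, $v=\nu-Q$ and $\eta=1-Q(S)$.

**Step 1: optimality conditions.** Along a tilt,
$$\log U(Q_s)=\log U(Q)+\log\mathbb E_\nu e^{\gamma sz}-\gamma\log\mathbb E_Qe^{sz}.$$
The first derivative at $s=0$ gives $\mathbb E_\nu z=\mathbb E_Qz$, so $W^\top v=0$. The second gives $\gamma\operatorname{Var}_\nu z\le\operatorname{Var}_Qz$. Since the means agree and $\gamma<1$,
$$\gamma\,\mathbb E_\nu z^2\le\mathbb E_Qz^2.$$
Apply this to the $i$-th column of $WW_S^\top(W_SW_S^\top)^{-1}$, which equals the indicator of $i$ on $S$. By Lemma A.1(b),
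$$\gamma\nu_i\le Q_i+\zeta_i,\qquad\zeta_i\ge0,\qquad\sum_{i\in S}\zeta_i\le\varepsilon\eta.\tag{10}$$

**Step 2: almost all weight lies on retained tokens.** Let $\theta=\gamma-\sqrt\varepsilon$ and
$$H=\{i\in S:\ Q_i>0,\ Q_i\ge\theta\nu_i\}.$$
For $i\in S\setminus H$, (10) gives $\sqrt\varepsilon\,\nu_i\le\zeta_i$. Hence
$$\nu(S\setminus H)\le\sqrt\varepsilon\,\eta.\tag{11}$$
Since $U(Q)\le f(0)K^{-\gamma}$, each $i\in H$ has $(KQ_i)^\alpha\ge\theta f(1)/f(0)$. Thus $Q_i=\Omega(1/K)$ on $H$. By (2) and (3), $|H|\le(1+o(1))k$.

**Step 3: the retained tokens fill the capacity.** We claim that
$$|H|=(1+o(1))k,\qquad\Big\|v-\frac\eta{|H|}\mathbf 1_H\Big\|^2=o(1/K).\tag{12}$$

Suppose $\eta>0$. By (1), (11) and Lemma A.1(d),
$$(1-\sqrt\varepsilon)\,\eta\le\sum_{i\in H}v_i\le\sqrt{|H|}\,\|v\|\le\frac{\eta}{1-\varepsilon}\sqrt{|H|/k}\le(1+o(1))\,\eta.$$
So every term in this chain equals $(1+o(1))\eta$. This gives the size of $H$, and expanding the square gives the second part of (12).

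Suppose $\eta=0$. Lemma A.1(d) gives $v=0$, so $H$ is the support of $Q$. Assume $|H|+1<(1-\varepsilon)^2k$, and choose $j\in S\setminus H$. By Lemma B.1, mixing $Q$ with a point mass at $j$ of weight $s$ stays in $\mathcal M$. The new value of $U$ is $(1-s)^\gamma U(Q)+p_js^\gamma$, which exceeds $U(Q)$ for small $s>0$. This contradicts local maximality, so (12) holds in this case too.

**Step 4: cooling removes the remaining mass.** For $y\notin S$ we have $Q_y=|v_y|$. For $i\in S\setminus H$ we have $Q_i\le\theta\nu_i$, and so $Q_i\le(\gamma/\alpha)v_i$. By (12),
$$\sum_{y\notin H}Q_y^2=o(1/K).\tag{13}$$

Put $x_i=KQ_i$. Steps 2 and 3 give $U(Q)=\Theta(K^{-\gamma})$, so $x_i\le Cx_i^\gamma+K|v_i|$ for a constant $C$. It follows that $x_i\le O(1)+2K|v_i|$, and hence $\|Q\|^2=O(1/K)$.

Let $\beta=1/t\in(1,2]$. For every vector $z$, Hölder's inequality gives
$$\|z\|_\beta^\beta\le\|z\|_1^{2-\beta}\,\|z\|^{2(\beta-1)}.\tag{14}$$
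Thus $\sum_yQ_y^\beta=O(K^{1-\beta})$, and by (13) the tokens outside $H$ contribute $o(K^{1-\beta})$. Each token in $H$ contributes $\Omega(K^{-\beta})$. Therefore $Q^t$ puts mass $1-o(1)$ on $H$, and mass $\Omega(1/K)$ on each of its tokens. By (2) and (3), no decoding gives mass $\Omega(1/K)$ to more than $(r+o(1))K$ valid tokens.

**Step 5: flat targets.** Here $K\nu_i=Ax_i^\gamma$, where $A=K^{-\gamma}/U(Q)$ stays in a compact subset of $(0,\infty)$. Let $\varphi(x)=x-Ax^\gamma$. Then $\varphi(x_i)=-Kv_i$, so by (12) the variance of $\varphi(x_i)$ over $i\in H$ tends to $0$.

The function $\varphi$ is strictly convex, with its minimum at $x_*=(\gamma A)^{1/\alpha}$. For each $\delta>0$ there is therefore a constant $C_\delta$, uniform in $A$, such that
$$|x-x'|\le\delta+C_\delta|\varphi(x)-\varphi(x')|\qquad\text{for all }x,x'\ge x_*.$$
The definition of $H$ gives $x_i\ge(\theta A)^{1/\alpha}=x_*-o(1)$. Replacing $x_i$ by $\max\{x_i,x_*\}$ changes both $x_i$ and $\varphi(x_i)$ by $o(1)$. Squaring the displayed inequality and averaging over pairs in $H$ shows that the variance of $x_i$ over $H$ is $O(\delta^2)+o(1)$. Since $\delta$ is arbitrary, this variance tends to $0$.

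Let $q=\Theta(1/K)$ be the average of $Q$ on $H$. With (13), we get $\|Q-q\mathbf 1_H\|^2=o(1/K)$. By (14), $\|Q-q\mathbf 1_H\|_\beta=o(\|q\mathbf 1_H\|_\beta)$. Hence
$$\sum_y\big|Q_y^\beta-q^\beta\mathbf 1_H(y)\big|\le\beta\,\|Q-q\mathbf 1_H\|_\beta\big(\|Q\|_\beta+\|q\mathbf 1_H\|_\beta\big)^{\beta-1}=o(q^\beta|H|).$$
So $Q^t$ is within $o(1)$ of the uniform distribution on $H$, and Lemma B.2 completes the proof. ∎

### B.5 Proof of Theorem 5.5

Here $V$ and $W$ are fixed, and constants may depend on them. The objective separates over the finitely many valid contexts. The factor $P(c)$ only rescales $\omega$, so it suffices to treat one context. As in Thrampoulidis (2024), we split $h$ into a bounded part that fits the valid tokens and a growing part that separates them from the others.

Let $\mathcal E$ be the subspace of vectors whose logits are constant on $S$. On $\mathcal E^\perp$, the linear map from a vector to its logit differences within $S$ is injective.

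Since $r>1$, Lemma B.1 gives a sequence of softmax distributions converging to the uniform distribution on $S$. The $\mathcal E^\perp$ components of their parameters tend to $0$. Projecting a late parameter onto $\mathcal E$ gives a vector $h_1$ whose logits are constant on $S$ and strictly smaller elsewhere. By Lemma A.1(a), there is also a vector $h_0$ with logits $\frac1\alpha\log p_i$ on $S$.

Let $\pi\propto p^{1/\alpha}$ on $S$, and let $\eta=1-Q(S)$. Apply Hölder's inequality if $\alpha<1$, its reverse if $\alpha>1$, and Gibbs' inequality if $\alpha=1$. These show that $\pi$ is the unique minimizer of $\ell_\alpha$ on the simplex, and that
$$\ell_\alpha(Q)-\ell_\alpha(\pi)\ge M(S)^\alpha\int_0^\eta(1-z)^{-\alpha}dz\ge M(S)^\alpha\,\eta.$$

**Upper bound on $\eta$.** For a large constant $C$, the parameter $h_0+C\log(1/\omega)h_1$ puts mass at most $\omega$ outside $S$ and is proportional to $\pi$ on $S$. Its regularized loss is $\ell_\alpha(\pi)+O(\omega\log^2(1/\omega))$. The minimizer therefore has $\eta=O(\omega\log^2(1/\omega))$, and $Q_\omega\to\pi$ by compactness.

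**Lower bound on $\eta$.** Write the minimizer as $h=h'+h''$, with $h'\in\mathcal E$ and $h''\in\mathcal E^\perp$. The logit differences within $S$ converge, so $h''$ is bounded. Since $\eta\to0$, we must have $\|h'\|\to\infty$.

The logits of $h'$ are constant on $S$. So for $i\in S$, the derivative of $\log Q_i$ in the direction $h'$ is $O(\eta\|h'\|)$. The weights $Q_i^{1-\alpha}$ are bounded, and stationarity in this direction gives $\omega\|h'\|^2=O(\eta\|h'\|)$. Hence $\eta=\Omega(\omega)$.

Thus $\eta=\omega^{1+o(1)}$. At temperature $t=s/\alpha$, the invalid mass is $\Theta(\eta^{1/t})=\omega^{\alpha/s+o(1)}$. The conditional converges to the distribution proportional to $\pi^{1/t}$, that is, to $p^{1/s}$. Each of the finitely many valid contexts is reached with probability bounded away from $0$, so both conclusions carry over to sequences. ∎
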